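# Polynomial Bilevel Programs Have No Explicit Nash Reformulation of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether optimistic bilevel programs can be rewritten as Generalized Nash Equilibrium Problems (GNEPs). Call a game *explicit* if its objectives and constraints are fixed semialgebraic expressions in finitely many real variables and finitely many values and derivatives of the data. We prove that every explicit GNEP of size $N$ fails on a nonempty open set of polynomial bilevel programs of degree $d$ whenever $d\ge N^c$, where $c$ is an absolute constant. On this set the game either has no pure equilibrium or has one that is suboptimal by a fixed margin. One variable per level and two lower level local minimizers are enough for this, while an exact game of size $O(d)$ exists for these two-variable programs. Likewise, explicit $k$-stage games of bounded size cannot replace polynomial programs with $k+1$ levels. Finally, in a convex market model with two shared budgets, we exclude all Borel measurable reformulations by games with $\sigma$-compact strategy spaces, closed feasible sets and lower semicontinuous costs.

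## 1 Introduction

Our goal is to decide whether the hierarchy of a bilevel program can be traded for simultaneous play. We consider the Standard optimistic Bilevel Problem (SBP)

$$
\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in S(x)\triangleq\operatorname*{argmin}_w\{f(x,w):\ w\in U,\ g(x,w)\le0\}. \tag{1}
$$

The usual way to remove the lower level is to replace it by its KKT conditions. This can fail without convexity [16] and without a constraint qualification [7]. Lampariello and Sagratella [13] proposed a different one-level model, whose definition needs neither assumption:

$$
\begin{array}{llcll}
\min_{x,y}&F(x,y)&\qquad&\min_w&f(x,w)\\
\text{s.t.}&(x,y)\in X\times U,\ g(x,y)\le0,&&\text{s.t.}&w\in U,\ g(x,w)\le 0.\\
&f(x,y)\le f(x,w)
\end{array} \tag{2}
$$

They prove that GNEP (2) is exact when $S$ does not depend on $x$. Their examples show that, in general, it may have suboptimal equilibria or miss the solution. The construction was later applied to pessimistic problems [14]. Other games approximate the SBP by letting the leader anticipate a few steps of the follower [15], and further exact reformulations between classes of hierarchical problems appear in [1, 18].

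The basic question behind (2) remains. With more players, auxiliary variables or higher derivatives, could a game of this kind be exact for all bilevel programs, or at least for generic ones?

The known hardness results do not answer it. The $\Sigma_2^p$-hardness of polynomial bilevel programming [4], like the results of Jeroslow [10] on multilevel programs, gives conditional obstructions in growing dimension. In fixed dimension, polynomial bilevel programs are decidable in polynomial time. Local theory even points to a positive answer, since generic problems with one leader variable admit simple local reductions [11].

We show that the answer is negative for all *explicit* games, that is, games written by fixed semialgebraic formulas in finitely many values and derivatives of the data. The players' problems may be nonconvex and discontinuous, and equilibria are in pure strategies.

In Theorem 3.6 we prove that an explicit GNEP needs size $d^{\Omega(1)}$ to solve bivariate polynomial SBPs of degree $d$. This holds even if it is only required to work for generic data and up to a constant error. With Proposition 3.7 we show that size $O(d)$ suffices, so the least possible size is $d^{\Theta(1)}$. With Theorem 3.9 we extend the lower bound to every depth: explicit games with $k$ stages need size $d^{\Omega(1)}$ to replace $k+1$ levels. These results use no complexity-theoretic hypothesis. We are not aware of earlier lower bounds that cover all such reformulations.

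In Section 4 we turn to convex problems without a constraint qualification. We add a second shared budget to a market model of [13]. Then no game with $\sigma$-compact strategy spaces, closed feasible sets and lower semicontinuous costs is exact, even if it depends on the data in an arbitrary Borel way (Theorem 4.1).

The proofs in Section 3 encode bits in $f$ and turn a game into a Boolean formula of small depth. For oracles consisting of bits, real quantifiers were converted into such formulas in [8], and Lemma 3.4 is an argument of that type. The main difficulty is that polynomials cannot be modified locally, so a single exact value may depend on all the bits. Proposition 3.3 overcomes this: after a small random perturbation, a short formula is unlikely to distinguish a polynomial from a nearby piecewise polynomial. Its proof uses the projection formula of [3] and a treatment of unbounded quantifiers by polynomial growth, in the spirit of [17]. For Theorem 3.9 we also use Håstad's circuit lower bound [9].

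## 2 Preliminaries

For SBP (1) we put $\psi(x)\triangleq\inf\{F(x,y):y\in S(x)\}$. A decision $x$ is *$\varepsilon$-optimal* if $x\in X$ and $\psi(x)\le\inf_X\psi+\varepsilon$. Our main test problem is

$$
\min_{x,y}\ y\quad\text{s.t.}\quad x\in[0,1],\quad y\in\operatorname*{argmin}_{w\in[0,1]}f(x,w). \tag{3}
$$

We write $\mathbb R[z]_d$ for the polynomials of degree at most $d$, and $\|\cdot\|_{C^j}$ for the largest supremum norm of a partial derivative of order at most $j$. An integer $k\ge1$ is fixed, $n\triangleq k+1$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $k$. The bilevel case is $k=1$.

A semialgebraic set has *complexity* at most $\Delta$ if it is a Boolean combination of sign conditions on at most $\Delta$ real polynomials of degree at most $\Delta$. The complexity of a map is that of its graph. We use the following facts, in which $M,\Delta\ge2$.

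**(S1)** A set defined by a formula with $O(1)$ quantifier blocks, at most $M$ variables in all, and a quantifier-free part of complexity $\Delta$ has complexity at most $\Delta^{M^{O(1)}}$ [2, Chapter 14].

**(S2)** Any $\Delta$ polynomials of degree at most $\Delta$ in $M$ variables realize at most $\Delta^{O(M)}$ sign vectors [2, Chapter 7].

**(S3)** The graph of a univariate function $\gamma$ of complexity $\Delta$ has empty interior, so it lies on an algebraic curve of degree at most $\Delta^2$. By the Cauchy root bound, either $\gamma(R)=0$ for all large $R$, or $R^{-\mu}<|\gamma(R)|<R^{\mu}$ for all large $R$, where $\mu=\Delta^2+1$. Moreover, all but finitely many values are taken at most $\Delta^2$ times. Hence, if $\gamma$ is continuous with values in $[0,1]$, its total variation is at most $\Delta^2$.

**(S4)** Let $u$ be locally Lipschitz and semialgebraic. Every semialgebraic set has a finite partition into semialgebraic $C^1$ manifolds with the following property [3]. On each manifold $u$ is $C^1$, and at each of its points every element of the Clarke subdifferential $\partial u$ agrees, on the tangent space, with the differential of the restriction of $u$.

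## 3 Hierarchy cannot be removed: explicit games

An *explicit game of size $N\ge2$ with $k$ stages*, for a datum $f:\mathbb R^n\to\mathbb R$, consists of the following objects.

* A vector $s$ of at most $N$ real variables is divided among the players, and each player is assigned to one of the stages $1,\dots,k$. The first coordinate $s_1$ is the *outcome*.
* There is a list $e=(e_1,e_2,\dots)$ of at most $N$ evaluations
$$e_j=\partial^{\alpha_j}f\big(t_j(s,e_1,\dots,e_{j-1})\big),\qquad|\alpha_j|\le N,$$
where $t_j$ may take any value in $\mathbb R^n$.
* Player $\nu$ has an objective $\theta_\nu(s,e)$ and a constraint $(s,e)\in C_\nu$.

The maps $t_j,\theta_\nu$ and the sets $C_\nu$ are semialgebraic of complexity at most $2^N$. The game depends on $f$ only through the evaluations, which are recomputed whenever $s$ changes.

Solutions are defined by optimistic backward induction. Let $E_{k+1}$ be the whole space. A point $s\in E_{j+1}$ belongs to $E_j$ if the following holds for every player $\nu$ of stage $j$. The constraint of $\nu$ is satisfied at $s$, and no $s'\in E_{j+1}$ that satisfies this constraint, and differs from $s$ only in the variables of $\nu$ and of later stages, gives $\nu$ a smaller objective value. The *solutions* are the points of $E_1$. For $k=1$ they are the generalized Nash equilibria, and we speak of an *explicit GNEP*.

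We say that the game *fails at $f$* if it has no solution, or if it has a solution whose outcome is not $\frac14$-optimal for the problem under consideration.

**Example 3.1.** For problem (3), GNEP (2) is explicit, with the two evaluations $f(x,y)$ and $f(x,w)$. The KKT reformulation is an explicit game with one player. A game remains explicit if we add finitely many copies of the follower, higher order optimality conditions, semialgebraic penalties, bounded integer variables, or projected gradient steps anticipated by the leader. $\square$

### 3.1 From polynomials to piecewise polynomials

Let $Q\triangleq[-2,2]^n$, and let $\pi$ be the Euclidean projection onto $Q$. A *sentence of format $(M,\Delta)$* is a statement about $f\in C^M(Q)$ of the form

$$
\Phi(f):\qquad\exists\xi^1\,\forall\xi^2\,\exists\xi^3\cdots\quad\Big(\xi,\big(\partial^{\alpha_i}f(\pi(t_i))\big)_{i\le M}\Big)\in Z. \tag{4}
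$$

There are $n$ alternating blocks, $\xi=(\xi^1,\dots,\xi^n)$ has at most $M$ real coordinates, and each $t_i$ is an $n$-tuple of these coordinates. Moreover $|\alpha_i|\le M$, and $Z$ has complexity at most $\Delta$.

Put $K_0\triangleq M(2M+2)^n$ and $D\triangleq K_0(M+1)$. Let $P$ be the space of polynomials of degree less than $D$ in each variable, with the coefficients as coordinates. Let $P_\rho$ be the cube in $P$ on which all coefficients lie in $[-\rho,\rho]$. We call a function *$\Delta$-piecewise polynomial* if $Q$ is a union of at most $\Delta$ closed nondegenerate boxes on each of which the function is a polynomial of degree at most $\Delta$.

Fix $h\in C^{nD}(Q)$ and write $q=(\tau,p)\in\mathbb R\times P$. Let $L_K$ be the closure of the set of vectors $(\ell(h),\ell|_P)$, where $\ell$ is a linear combination of $K$ evaluations of derivatives of order at most $M$ at points of $Q$. This set is closed under scalar multiplication, and $L_K+L_{K'}\subseteq L_{K+K'}$.

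A locally Lipschitz semialgebraic function $u$ of $q$ and other variables has *rank at most $K$* if, for every fixed value of the other variables, $\nabla_qu\in L_K$ for almost all $q$. The next lemma is a semialgebraic version of Danskin's theorem.

**Lemma 3.2.** *If $u$ has rank at most $K$ and $\xi$ consists of $l$ of its other variables, then $v\triangleq\max_{\xi\in[-1,1]^l}u$ has rank at most $(l+1)K$. The same holds for the minimum.*

**Proof.** The function $v$ is locally Lipschitz and semialgebraic. Fix all variables except $q$ and $\xi$. After composing with the projection onto $[-1,1]^l$, we may let $\xi$ range over $\mathbb R^l$.

The function $u$ is $C^1$ on an open set $\mathcal D$ of full measure. By Fubini's theorem and continuity, $\nabla_qu\in L_K$ throughout $\mathcal D$. Let $G(q,\xi)$ be the set of limits of gradients at points of $\mathcal D$ tending to $(q,\xi)$. Then $\partial u=\operatorname{conv}G$ [6, Theorem 2.5.1], and $a\in L_K$ for all $(a,b)\in G$.

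Choose a semialgebraic maximizer $\zeta(q)$ and apply (S4) to its graph. For almost every $q$, the functions $\zeta$ and $v$ are $C^1$ near $q$, and

$$
\nabla v(q)=a+\zeta'(q)^{\mathsf T}b\qquad\text{for all }(a,b)\in\partial u(q,\zeta(q)). \tag{5}
$$

Since $\zeta(q)$ maximizes $u(q,\cdot)$, Clarke's chain rule shows that $\partial u(q,\zeta(q))$ contains a vector with $b=0$. Carathéodory's theorem in $\mathbb R^l$ gives $l+1$ elements $(a_i,b_i)$ of $G(q,\zeta(q))$ and convex weights $\lambda_i$ with $\sum\lambda_ib_i=0$. By (5), $\nabla v(q)=\sum\lambda_ia_i\in L_{(l+1)K}$. For the minimum, consider $-u$. $\square$

**Proposition 3.3.** *Let $\Phi$ have format $(M,\Delta)$, and let $f,\tilde f\in C^{nD}(Q)$ be $\Delta$-piecewise polynomial. If $p$ is uniformly distributed in $P_\rho$, then*

$$
\operatorname{Prob}\big[\Phi(f+p)\text{ and }\Phi(\tilde f+p)\text{ have different truth values}\big]\le\Delta^{M^{O(1)}}\rho^{-1}\|\tilde f-f\|_{C^{nD}(Q)}.
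$$

**Proof.** Put $h=\tilde f-f$ and $f_q=f+\tau h+p$.

*Step 1: a function of small rank represents $\Phi(f_q)$.* We introduce a variable $R\ge1$. A semialgebraic function $u$ *represents* a condition on its remaining variables if the condition holds exactly when $u\ge0$ for all large $R$. When the condition fails, $u<0$ for all large $R$.

Write $Z$ as a union of intersections of conditions $Y\ge0$ and $Y>0$, where $Y$ ranges over the defining polynomials and their negatives. Replace these conditions by $Y$ and $Y-1/R$, respectively. Replace unions by maxima and intersections by minima, and substitute the evaluations of $f_q$. The resulting function represents the quantifier-free part of (4). For fixed $\xi$ and $R$, it is a continuous selection of finitely many polynomials in $q$ whose gradients lie in $L_M$. Thus it has rank at most $M$. By (S1), its complexity is at most $\Delta^{M^{O(1)}}$.

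If $u$ represents a condition, then by (S3) the function $-u-R^{-\mu}$ represents its negation, for a suitable integer $\mu$. The rank does not increase.

For an existential block $\xi\in\mathbb R^l$, suppress the remaining variables and put

$$
v(R,R')=\max_{\|\xi\|_\infty\le R}\ \min_{R\le R''\le R'}u(\xi,R'').
$$

If a witness $\xi$ exists, then $v(R,R')\ge0$ for all large $R$ and all $R'\ge R$. Suppose none exists, and fix $R$. The compact sets $\{\xi:\|\xi\|_\infty\le R,\ u(\xi,\cdot)\ge0\text{ on }[R,R']\}$ decrease with $R'$ and have empty intersection. Hence $\gamma(R)=\inf\{R'\ge R:v(R,R')<0\}$ is finite. By (S1) and (S3), $\gamma(R)<R^\mu$ for large $R$, with $\mu$ independent of the suppressed variables.

Therefore $v(R,R^\mu)$ represents the existential statement. Rescale $\xi$ and $R''$ to fixed cubes. These substitutions do not involve $q$, so by Lemma 3.2 the rank is multiplied by at most $2(l+1)$.

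A universal block is handled by two negations. After $O(1)$ operations we obtain a function $u(q,R)$ of rank at most $K_0$ that represents $\Phi(f_q)$. The total number of variables, including those in $q$, is $M^{O(1)}$. By (S1) and (S3), each operation raises the complexity to a power $M^{O(1)}$. So $u$ has complexity at most $\Delta^{M^{O(1)}}$.

*Step 2: interpolation.* Let $\ell$ be a combination of $K_0$ evaluations. On each axis, list the coordinates of the $K_0$ points, each repeated $M+1$ times. Let $p_h\in P$ be the tensor product Hermite interpolant of $h$ at these nodes, so that $\ell(h)=\ell(p_h)$.

The Newton form of $p_h$ has $D^n$ terms. Its divided differences are bounded by $\|h\|_{C^{nD}}$, and its basis polynomials have coefficients bounded by $3^{nD}$. Thus $p_h$ has coefficients bounded by $\kappa\triangleq D^n3^{nD}\|h\|_{C^{nD}}$, however close the nodes are. Passing to the closure, we get

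$$
|\lambda_0|\le\kappa\|\lambda\|_1\qquad\text{for all }(\lambda_0,\lambda)\in L_{K_0}. \tag{6}
$$

*Step 3: integration.* For fixed $R$ and $\eta>0$, put $\bar u(q)=\min\{1,\max\{0,1+u(q,R)/\eta\}\}$. Its gradient lies in $L_{K_0}$ almost everywhere. By (S3), its variation on any line is at most some $V=\Delta^{M^{O(1)}}$ that does not depend on $R$ or $\eta$. By (6),

$$
\int_{P_\rho}|\bar u(1,p)-\bar u(0,p)|\,dp\le\kappa\sum_{i=1}^{D^n}\int_0^1\!\!\int_{P_\rho}|\partial_{p_i}\bar u|\,dp\,d\tau\le\kappa D^nV(2\rho)^{D^n-1}.
$$

Let $\eta\to0$ and then $R\to\infty$. The function $\bar u$ converges pointwise to the indicator of $\Phi(f_q)$. Dominated convergence and division by $(2\rho)^{D^n}$ complete the proof. $\square$

### 3.2 From games to Boolean formulas

A Boolean formula has *type $(T,H)$* if it consists of $n$ alternating layers $\bigvee\bigwedge\bigvee\cdots$, each operation has at most $T$ arguments, and each leaf is a Boolean function of at most $H$ input bits.

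**Lemma 3.4.** *Let $\Phi$ have format $(M,\Delta)$. Let $f_\sigma\in C^M(Q)$, indexed by bit vectors $\sigma$, be $\Delta$-piecewise polynomial on common boxes. Suppose that on each box $f_\sigma$ depends on at most one bit. Then $\sigma\mapsto\Phi(f_\sigma)$ is given by a formula of type $(\Delta^{M^{O(1)}},M)$.*

**Proof.** Assign a box and a bit value to each of the $M$ evaluations. There are at most $(2\Delta)^M$ assignments. For each of them, consider the set of $\xi$ whose evaluation points lie in the assigned boxes, and which satisfy the quantifier-free part of (4) with the assigned polynomials.

Call the nonempty atoms of the Boolean algebra generated by these sets the *classes of level $n$*. For every $\sigma$, the truth value of the quantifier-free part is constant on each class. By looking at one point of the class, we see that this value depends on at most $M$ bits.

For $j=n-1,\dots,0$, project the classes of level $j+1$ onto the variables $(\xi^1,\dots,\xi^j)$. The classes of level $j$ are the nonempty atoms generated by these projections. By (S1) and (S2), the number and the complexity of the classes are at most $\Delta^{M^{O(1)}}$ at every level.

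All points in a class of level $j$ can be extended into the same classes of level $j+1$. By backward induction, the quantifier over $\xi^{j+1}$ can therefore be replaced by a disjunction or a conjunction over those classes. $\square$

We now describe the data that carry the bits. Given a large degree $d$, let $A$ be the largest integer with $4n^2A^{2n+6}\le d$, and put

$$
m\triangleq A^{n+3},\qquad r\triangleq\frac1{20A},\qquad\delta\triangleq10^{-5}.
$$

Let $\chi:\mathbb R\to[0,1]$ be the $C^A$ function that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and is a polynomial of degree $2A+1$ on each of the two remaining intervals. For $a\in[0,1]$ and $t\in[-2,2]$, define the bumps

$$
\tilde b_a(t)\triangleq\Big(1-\frac{(t-a)^2}9\Big)^m,\qquad b_a(t)\triangleq\tilde b_a(t)\,\chi\Big(\frac{t-a}r\Big).
$$

Then $0\le b_a\le1$, $b_a(a)=1$, and $b_a$ vanishes outside $(a-r,a+r)$. We call a family *admissible* if it has the form

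$$
f_\sigma(z)=f_0(z)+\beta\sum_{i\in\{1,\dots,A\}^n}\sigma_i\prod_{j=1}^nb_{a_{j,i_j}}(z_j),\qquad\sigma\in\{0,1\}^{A^n}.
$$

Here $|\beta|\le10$, and for each $j$ the centers $a_{j,1},\dots,a_{j,A}$ are at least $2r$ apart. The function $f_0$ is a polynomial of degree at most $n$, with coefficients $O(1)$, in $z$ and in $O(A)$ bumps $b_a(z_j)$. We put

$$
\mathcal O_\sigma\triangleq\{f\in\mathbb R[z]_d:\ \|f-f_\sigma\|_{C^3([0,1]^n)}<\delta\}.
$$

**Proposition 3.5.** *There are constants $c_0,c_1$, depending only on $k$, with the following property. Let $d\ge N^{c_1}$, let $(f_\sigma)$ be admissible, and let $\phi$ be a Boolean function on a set $\Sigma$ of bit vectors. Consider an explicit game of size $N$ with $k$ stages. Suppose that, for every $\sigma\in\Sigma$ and almost every $f\in\mathcal O_\sigma$, the game has a solution with $s_1>\frac12$ if and only if $\phi(\sigma)=1$. Then $\phi$ agrees on $\Sigma$ with a formula of type $(A^H,H)$, where $H=N^{c_0}$.*

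**Proof.** By taking $c_1$ large, we may assume that $A$ exceeds any prescribed fixed power of $N$.

*Step 1: confining the evaluations to $Q$.* Put

$$
\iota(z)=\Big(\frac{z_j}{1+(z_j/2)^{2m}}\Big)_{j\le n},\qquad\omega(z)=\prod_{j=1}^n\big(1+(z_j/2)^{2m}\big)^{2nm}.
$$

Note that $\iota$ maps $\mathbb R^n$ into $Q$, and $[0,1]^n$ into itself. For a polynomial $g_0\in\mathbb R[z]_d$ to be chosen later, let $\Lambda f=\omega\cdot(f\circ\iota)+g_0$. If $f$ is a polynomial of degree at most $2nm$ in each variable, then $\Lambda f\in\mathbb R[z]_d$, because $4n^2m^2\le d$.

Let $\Phi(f)$ state that the game with datum $\Lambda f$ has a solution with $s_1>\frac12$. By induction, $E_j$ is defined with $k-j+1$ alternating blocks, the first of them universal, and with $O(1)$ copies of $s$. Thus $\Phi$ has $n$ blocks, the first of them existential.

A derivative $\partial^\alpha(\Lambda f)(t)$ equals $\partial^\alpha g_0(t)$ plus a linear combination of at most $(N+1)^n$ derivatives of $f$ at $\iota(t)$. The coefficients are rational functions of $t$ of degree $O(Nd)$. The evaluation points, their images under $\iota$, the evaluations and the objective values are uniquely determined by the copies of $s$. We can therefore introduce them as variables of the innermost block, whichever its quantifier.

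It follows that $\Phi$ has format $(M,\Delta)$ with $M=N^{O(1)}$ and $\Delta=A^{O(N)}$, where $M$ depends only on $N$ and $k$, and $\Delta$ does not depend on $g_0$. Let $D=N^{O(1)}$ and $P$ be as in Subsection 3.1. We may assume $nD\le A$.

*Step 2: approximation.* Let $\tilde f_\sigma$ be obtained from $f_\sigma$ by replacing every $b_a$ with $\tilde b_a$. It is a polynomial of degree at most $2nm$ in each variable.

The bumps $b_a$ and $\tilde b_a$ agree for $|t-a|\le r/2$. Elsewhere in $[-2,2]$, the derivatives of $\tilde b_a$ of order at most $nD$ are bounded by $m^{O(D)}e^{-(m-nD)r^2/36}$. By Markov's inequality, those of $\chi((t-a)/r)$ are bounded by $A^{O(D)}$. Leibniz's rule gives

$$
\|\tilde b_a-b_a\|_{C^{nD}},\ \ \|\tilde f_\sigma-f_\sigma\|_{C^{nD}(Q)}\ \le\ A^{N^{O(1)}}e^{-\Omega(A^{n+1})}. \tag{7}
$$

Put $\rho=1/A$ and let $p\in P_\rho$. On $[0,1]^n$ we have $\|p\|_{C^4}\le D^{O(1)}/A$ and $\|\tilde f_\sigma\|_{C^4}\le A^{O(1)}$, while $\iota-\mathrm{id}$ and $\omega-1$ have $C^3$ norm at most $A^{O(1)}4^{-m}$. Hence $\Lambda(\tilde f_\sigma+p)\in\mathcal O_\sigma$ whenever $\|g_0\|_{C^3([0,1]^n)}<\delta/2$.

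By Fubini's theorem, we can fix such a $g_0$ so that these polynomials avoid the exceptional null sets for all $\sigma\in\Sigma$ and almost all $p$. For such $p$, the sentence $\Phi(\tilde f_\sigma+p)$ holds if and only if $\phi(\sigma)=1$.

*Step 3: transfer.* The breakpoints of the bumps divide $Q$ into $O(A^n)$ boxes. On each of them, $f_\sigma$ is a polynomial of degree $A^{O(1)}$ that depends on at most one bit. We enlarge $\Delta=A^{O(N)}$ so that it dominates these quantities.

By Proposition 3.3 and (7), the probability that $\Phi(f_\sigma+p)$ and $\Phi(\tilde f_\sigma+p)$ differ for some $\sigma$ is at most

$$
2^{A^n}A^{N^{O(1)}}e^{-\Omega(A^{n+1})}<1.
$$

So there is a single $p$ such that, for all $\sigma\in\Sigma$, the sentence $\Phi(f_\sigma+p)$ holds if and only if $\phi(\sigma)=1$. Apply Lemma 3.4 to the family $(f_\sigma+p)$. $\square$

### 3.3 Bilevel programs

We can now prove our main result.

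**Theorem 3.6.** *There is an absolute constant $c$ with the following property. For every explicit GNEP of size $N$ and every $d\ge N^c$, there is a nonempty open set $\mathcal O\subseteq\mathbb R[x,w]_d$ such that, for every $f\in\mathcal O$:*

*(i) for each $x\in[0,1]$, the lower level of SBP (3) has at most two local minimizers;*

*(ii) the GNEP has no equilibrium, or it has an equilibrium whose outcome is not $\frac14$-optimal for SBP (3).*

**Proof.** Here $n=2$. For $i,j=1,\dots,A$, let $x_i=(2i-1)r$ and $w_j=0.9+(2j-1)r$. Consider the admissible family

$$
f_\sigma(x,w)=\big(w-\bar w(x)\big)^2-10\sum_{i,j}\sigma_{ij}\,b_{x_i}(x)\,b_{w_j}(w),
$$

$$
\bar w(x)=0.8\Big(1-\sum_ib_{x_i}(x)-\tfrac12b_{3/4}(x)\Big)\in[0,0.8].
$$

Let $\Sigma$ be the set of $0$–$1$ matrices with at most one $1$ in each row. Call $\sigma\in\Sigma$ *full* if it has no zero row, and let $\phi$ be the indicator of the full matrices.

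Fix $\sigma\in\Sigma$, $f\in\mathcal O_\sigma$ and $x\in[0,1]$. Then $f_\sigma(x,w)=(w-\bar w)^2-\lambda b_{w_j}(w)$ for some $j$ and some $\lambda\in[0,10]$, and the second term vanishes for $w\le0.9$.

*Step 1: local minimizers.* On $[0,0.9]$, the function $f(x,\cdot)$ is strictly convex, and its derivative is positive at $0.9$. On $[0.9,1]$, write $\partial_wf=\gamma-\lambda\tilde b_{w_j}'$. By (7), $\gamma$ is within $2\delta$ of $2(w-\bar w)$ in the $C^2$ norm. Hence $\gamma\ge0.19$ and $(\log\gamma)''\ge-120$.

For $w\ge w_j$ we have $\partial_wf>0$. For $w<w_j$ we have $(\log\tilde b_{w_j}')''\le-2(m-1)/9<-120$, so $\log(\tilde b_{w_j}'/\gamma)$ is strictly concave. Thus $\{w\in[0.9,1]:\partial_wf\le0\}$ is an interval, possibly empty or a point, and $\partial_wf<0$ in its interior. Each of $[0,0.9]$ and $[0.9,1]$ therefore contains at most one local minimizer. So (i) holds on every $\mathcal O_\sigma$ with $\sigma\in\Sigma$.

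*Step 2: nearly optimal decisions.* Every $y\in S(x)$ satisfies $f_\sigma(x,y)\le\min_wf_\sigma(x,w)+2\delta\le2\delta$. Consequently:

* $y\ge\bar w(x)-0.01$ in all cases;
* $y\le\bar w(x)+0.01$ if $\lambda=0$;
* $y\ge0.9$ if $\lambda\ge\frac54$, since then $f_\sigma(x,w_j)\le-\frac14$.

Let $\sigma$ be full and $x\le\frac12$. Either some $b_{x_i}(x)$ is at least $\frac18$, so that $\lambda\ge\frac54$, or $\bar w(x)\ge0.7$. In both cases $\psi(x)\ge0.69$, whereas $\psi(\frac34)\le0.41$.

If instead row $i$ is zero, then $\psi(x_i)\le0.01$, whereas $\psi(x)\ge0.39$ for $x>\frac12$. Hence a $\frac14$-optimal decision exceeds $\frac12$ if and only if $\sigma$ is full.

*Step 3: counting.* The set of $f\in\mathbb R[x,w]_d$ at which the game fails is semialgebraic. If it has an interior point in some $\mathcal O_\sigma$ with $\sigma\in\Sigma$, we are done. Otherwise it is null in each of these sets. By Step 2 and Proposition 3.5, $\phi$ is then, on $\Sigma$, a disjunction of at most $A^H$ conjunctions whose leaves depend on at most $H=N^{c_0}$ bits.

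Fix one of these conjunctions. For each nonfull $\sigma'\in\Sigma$, choose a leaf of it that is false at $\sigma'$. Let $\sigma$ be a full matrix that satisfies the conjunction. We reconstruct $\sigma$ starting from $\sigma'=0$. As long as $\sigma'\le\sigma$ is not full, the chosen leaf is false at $\sigma'$ and true at $\sigma$. So one of its at most $H$ bits is $0$ in $\sigma'$ and $1$ in $\sigma$, and we switch that bit on. After $A$ steps we reach $\sigma$.

The conjunction therefore accepts at most $H^A$ full matrices. Since there are $A^A$ full matrices, we get $A^A\le A^HH^A$. This is false when $A\ge H^2$ and $A>2H$, and both inequalities hold if $c$ is large enough. $\square$

The polynomial dependence on the degree in Theorem 3.6 is of the right kind.

**Proposition 3.7.** *For every $d$ there is an explicit one-player game of size $O(d)$ whose solutions project exactly onto the global solutions of SBP (3), for all $f\in\mathbb R[x,w]_d$.*

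**Proof.** Use the evaluations $e_i=\partial_w^if(x,0)$ for $1\le i\le d$. By the Markov–Lukács theorem [19, Theorem 1.21.1], a point $y\in[0,1]$ belongs to $S(x)$ if and only if

$$
\sum_{i=1}^d\frac{e_i}{i!}(w^i-y^i)=p_1(w)^2+w(1-w)p_2(w)^2
$$

identically in $w$, for some polynomials $p_1,p_2$ of degree at most $d$. The player minimizes $y$ over $(x,y)\in[0,1]^2$ and the coefficients of $p_1,p_2$, subject to the resulting $O(d)$ equations. $\square$

**Remark 3.8.** For convex followers in (3), the KKT reformulation is exact and has constant size. By Theorem 3.6, allowing two local minimizers already excludes every explicit game of constant size. Since the failure occurs on an open set, no genericity assumption on $f$ avoids it.

The theorem does not cover games designed for a single instance, or models that use the value function, unbounded integer variables or general mixed strategies. Nor does it cover the selection of a best equilibrium, which adds a second stage. We have not determined the best exponent $c$.

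### 3.4 Multilevel programs

Consider the program with $n=k+1$ levels and one variable at each level,

$$
\min_{z_1\in[0,1]}\ \max_{z_2\in[0,1]}\ \min_{z_3\in[0,1]}\cdots\ f(z_1,\dots,z_n). \tag{8}
$$

Here $\psi(z_1)$ denotes the value of the remaining levels. Problem (8) is itself an explicit game of size $O(1)$ with $k+1$ stages. We show that one of these stages cannot be exchanged for a bounded number of simultaneous players.

**Theorem 3.9.** *For every $k\ge1$ there is a constant $c(k)$ with the following property. If $d\ge N^{c(k)}$, every explicit game of size $N$ with $k$ stages fails for problem (8) on a nonempty open subset of $\mathbb R[z_1,\dots,z_{k+1}]_d$.*

**Proof.** Let $x_l=(2l-1)r$. For an index string $i$ of length $n$, put $V_i=\sigma_i$. For a string $i$ of length $j-1$, put

$$
V_i=\sum_{l=1}^Ab_{x_l}(z_j)V_{il}\quad(j\text{ even}),\qquad V_i=1-\sum_{l=1}^Ab_{x_l}(z_j)(1-V_{il})\quad(j\text{ odd}).
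$$

The family $f_\sigma=V_\emptyset-\frac12b_{3/4}(z_1)$ is admissible. Define

$$
\phi(\sigma)=\bigwedge_{i_1\le A}\ \bigvee_{i_2\le A}\ \bigwedge_{i_3\le A}\cdots\ \sigma_{i_1\dots i_n}.
$$

At each $z_j$ at most one bump is nonzero, and every bump attains the value $1$. By backward induction, the value of $V_i$ under optimal play of the levels $j,\dots,n$ is the value of the corresponding subformula of $\phi$.

For the datum $f_\sigma$, the minimum of $\psi$ is therefore $\phi(\sigma)$ on $[0,\frac12]$ and $\frac12$ on $(\frac12,1]$. Passing to $f\in\mathcal O_\sigma$ changes $\psi$ by at most $\delta$. Hence a $\frac14$-optimal decision exceeds $\frac12$ if and only if $\phi(\sigma)=1$.

Suppose that the semialgebraic set on which the game fails has empty interior. By Proposition 3.5, $\phi$ has a formula of type $(A^H,H)$. Write each leaf in conjunctive or disjunctive normal form, so that its outer operation merges with the last layer. We obtain a circuit of depth $n+1$ with an OR gate at the output, bottom fan-in at most $H$, and $O(A^{nH}2^H)$ gates.

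By Håstad's theorem [9], in the form recalled in [5, Section 6], there is $\epsilon=\epsilon(n)>0$ such that, for large $A$, every such circuit for $\phi$ has bottom fan-in at least $A^\epsilon$ or has at least $2^{A^\epsilon}$ gates. (The function used there is obtained from $\phi$ by fixing some bits.) Since $H=N^{c_0}$, both alternatives are impossible if $c(k)$ is large enough. $\square$

## 4 An application in economics

In [13, Subsection 4.2], two firms with compact convex technology sets share a budget, and the follower's profit does not depend on the leader's production. We consider this market with two budgets. All objectives and both budget constraints are linear:

$$
\min_{x,y}\ y_3\quad\text{s.t.}\quad x\in[0,1]^2,\quad y\in S_U(x)\triangleq\operatorname*{argmax}_w\{w_4:\ w\in U,\ x_1+w_1\le1,\ x_2+w_2\le1\}. \tag{9}
$$

The only datum is the technology set $U$. It ranges over the space $\mathcal K$ of nonempty compact convex subsets of $[0,1]^4$, with the Hausdorff metric. No constraint qualification is assumed.

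A *measurable game* has at most countably many players, with $\sigma$-compact Polish strategy spaces. Its real-valued objectives, its constraint sets and its outcome $x(U,s)\in[0,1]^2$ are Borel in $(U,s)$. For fixed $U$ and fixed strategies of the others, each player has a closed feasible set and a lower semicontinuous objective. Integer variables and mixed strategies on compact metric spaces are thus allowed, and no formula for the game is required.

We use two classical results. By the Arsenin–Kunugui theorem, a Borel subset of a product of Polish spaces that has $\sigma$-compact sections has a Borel projection [12, Theorem 18.18]. Also, in the compact space of trees on $\mathbb N$, the set of trees without an infinite branch is not analytic, that is, not a projection of a Borel set [12, Section 27.A].

**Theorem 4.1.**

*(i) The optimal value of SBP (9) is not a Borel function of $U\in\mathcal K$.*

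*(ii) For every measurable game there is $U\in\mathcal K$ such that SBP (9) has a solution, while the game has no equilibrium or has an equilibrium whose outcome is not $\frac12$-optimal.*

**Proof.** Choose nonempty open intervals $J_a\subseteq(0,1)$, indexed by the finite sequences $a$ of natural numbers, so that the intervals $J_{ai}$, $i\in\mathbb N$, are pairwise disjoint and have their closures in $J_a$. For a tree $T$, let $O_j(T)$ be the union of the $J_a$ with $a\in T$ of length $j$, and put

$$
u_T(t)=\sum_{j\ge1}2^{-j}\,\mathbf 1[t\notin O_j(T)].
$$

This function is upper semicontinuous in $(T,t)$. It has a zero in $[0,1]$ if and only if $T$ has an infinite branch. Let $\gamma(t)=(t,(1-t)^2)$ and

$$
U_T=\operatorname{conv}\Big(\{(\gamma(t),0,0):t\in[0,1]\}\cup\{(\gamma(t),1,\eta):t\in[0,1],\ 0\le\eta\le u_T(t)\}\Big).
$$

By upper semicontinuity and Carathéodory's theorem, the set $\{(T,w):w\in U_T\}$ is compact. Hence $T\mapsto U_T$ is a Borel map into $\mathcal K$.

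Suppose that $u_T(t)=0$, and let the leader choose $x=(1,1)-\gamma(t)$. The function $(1-t)^2$ is strictly convex and strictly decreasing on $[0,1]$. So a convex combination of points of the curve $\gamma$ is componentwise at most $\gamma(t)$ only if all its points with positive weight equal $\gamma(t)$. The follower's feasible set is thus $\{\gamma(t)\}\times[0,1]\times\{0\}$, and all of it is optimal. The value of (9) is $0$, and it is attained.

Suppose instead that $u_T>0$ everywhere. A feasible point with $w_3<1$ gives positive weight to some point $(\gamma(t),0,0)$. Replacing that point by $(\gamma(t),1,u_T(t))$ increases $w_4$ and uses the same resources. So every optimal response has $y_3=1$. Since $S_{U_T}(0)\neq\emptyset$, the value of (9) is $1$, and it is attained.

The value at $U_T$ is therefore $1$ exactly when $T$ has no infinite branch. This proves (i).

For (ii), note that the profitable feasible deviations of a player form a $\sigma$-compact set. By the Arsenin–Kunugui theorem, the set $\mathcal E$ of pairs $(U,s)$ such that $s$ is an equilibrium is Borel. For the same reason, $\{(U,x,y):y\in S_U(x)\}$ is Borel. Its sections are compact, so

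$$
\mathcal B=\{(U,x):\ y_3\le\tfrac12\text{ for some }y\in S_U(x)\}
$$

is Borel too. Assume that at every $U_T$ the game has an equilibrium, and that all its equilibria have $\frac12$-optimal outcomes. Then

$$
T\text{ has no infinite branch}\iff\exists s:\ (U_T,s)\in\mathcal E\ \text{ and }\ \big(U_T,x(U_T,s)\big)\notin\mathcal B.
$$

The right-hand side defines an analytic set, which is a contradiction. $\square$

Pointwise limits of Borel functions are Borel. By (i), no method whose successive estimates depend in a Borel way on $U$ can converge to the optimal value of (9) for every $U$.

**Remark 4.2.** The second budget is needed. If we drop the constraint $x_2+w_2\le1$, the follower's optimal value is a concave upper semicontinuous function of $x_1$ on a closed interval, so it is continuous there. The feasible set of the SBP is then closed, and minimizing $y_3$ over it is an exact measurable game with one player.

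## References

[1] D. Aussel, D. Salas, M. Schmidt: Are single-leader-multi-follower problems particular cases of bilevel optimization? arXiv:2610.23458 (2026)

[2] S. Basu, R. Pollack, M.-F. Roy: *Algorithms in Real Algebraic Geometry*, 2nd edn. Springer (2006)

[3] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota: Clarke subgradients of stratifiable functions. SIAM J. Optim. 18, 556–572 (2007)

[4] J. Bolte, Q.-T. Le, E. Pauwels, S. Vaiter: Geometric and computational hardness of bilevel programming. arXiv:2407.12372 (2024)

[5] Y. Chen, J. Flum, X. Huang: Slicewise definability in first-order logic with bounded quantifier rank. arXiv:1704.03167 (2017)

[6] F. H. Clarke: *Optimization and Nonsmooth Analysis*. Wiley (1983)

[7] S. Dempe, J. Dutta: Is bilevel programming a special case of a mathematical program with complementarity constraints? Math. Program. 131, 37–48 (2012)

[8] T. Hamm, L. Meijer, T. Miltzow, S. Patro: Oracle separations for RPH. arXiv:2502.09279 (2025)

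[9] J. Håstad: *Computational Limitations of Small-Depth Circuits*. MIT Press (1987)

[10] R. G. Jeroslow: The polynomial hierarchy and a simple model for competitive analysis. Math. Program. 32, 146–164 (1985)

[11] H. Th. Jongen, V. Shikhman: Bilevel optimization: on the structure of the feasible set. Math. Program. 136, 65–89 (2012)

[12] A. S. Kechris: *Classical Descriptive Set Theory*. Springer (1995)

[13] L. Lampariello, S. Sagratella: A bridge between bilevel programs and Nash games. J. Optim. Theory Appl. 174, 613–635 (2017). Section numbers refer to arXiv:1510.06695

[14] L. Lampariello, S. Sagratella, O. Stein: The standard pessimistic bilevel problem. SIAM J. Optim. 29, 1634–1656 (2019)

[15] J. Li, J. Yu, B. Liu, Z. Wang, Y. M. Nie: Achieving hierarchy-free approximation for bilevel programs with equilibrium constraints. arXiv:2302.09734 (2023)

[16] J. A. Mirrlees: The theory of moral hazard and unobservable behaviour: Part I. Rev. Econ. Stud. 66, 3–21 (1999)

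[17] M. Schaefer, D. Štefankovič: Beyond the existential theory of the reals. arXiv:2210.00571 (2022)

[18] O. Stein, A. Zemkoho: A true single-level reformulation for pessimistic bilevel optimization. arXiv:2609.38014 (2026)

[19] G. Szegő: *Orthogonal Polynomials*, 4th edn. American Mathematical Society (1975)
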